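# Scalable Decentralized Learning Requires Teleportation

Claude

*Autonomous unpublished manuscript*

## Abstract

Teleportation (Takezawa & Stich, 2025) finds an $\varepsilon$-stationary point of a nonconvex loss distributed over $n$ nodes, and neither its running time nor its total number of gradient computations grows with $n$. It requires every pair of nodes to be able to communicate, and its extension to other networks was left open. We determine exactly when this guarantee can be extended. Unless a method computes $\exp(\Omega(\varepsilon^{-2}))$ gradients, an $n$-independent running time is possible if and only if almost all nodes lie within a bounded distance of one node. In particular, it is impossible on bounded-degree networks, including expanders. On every network, we show that the optimal time with polynomially many gradients is $\varepsilon^{-2}$ times a trimmed mean distance, up to logarithms of $1/\varepsilon$. We also find the sharp trade-off between time, computation, and degree. For large $n$, the best network of degree $D$ and the best method with $Q$ gradients need
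$$\Theta\left(\frac{L\Delta}{\varepsilon^2}\left(1+\frac{\log n}{\log D\,\log Q}\right)\right)$$
rounds, where $L$ is the smoothness and $\Delta$ is the initial gap. The lower bounds hold for arbitrary randomized protocols in sufficiently high dimension.

## 1 Introduction

In decentralized learning, $n$ nodes minimize the average of their losses by exchanging messages along the edges of a network. When $n$ is very large, two costs matter: the number of rounds and the total amount of computation. Under bounded data heterogeneity, a central server can keep both independent of $n$ by polling a few random nodes at each step.

Takezawa & Stich (2025) showed that no server is needed. Their method, Teleportation, keeps $k$ copies of the model, averages them by gossip, and moves them to freshly sampled nodes in every iteration. The right $k$ depends on the target accuracy but stays bounded as $n$ grows. The moves require a complete network, and the authors name the removal of this requirement as a main direction for future work.

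Expanders are the natural candidates. Their spectral gap is constant, so Decentralized SGD has an $n$-independent rate on them when all $n$ nodes compute (Koloskova et al., 2020). Moreover, a small neighborhood of a random node estimates the global gradient at any fixed point. One might therefore expect a small group of active nodes, moving one hop at a time, to do as well as Teleportation.

This leads to the following question: *On which networks can a few active nodes learn in a time that does not depend on $n$, and what is the price on the other networks?* We show that expansion does not help in the expected way. The model must repeatedly travel the typical distance between two nodes. Computing $Q$ gradients reduces the number of such trips by a factor of at most $O(\log Q)$, and we give a method that attains this factor. For convex losses the obstruction disappears.

**Note:** The lower bounds place no restriction on which nodes compute. A method may choose them adaptively, sample fresh nodes anywhere in every round, run many tokens, and use all $n$ nodes as relays with unlimited bandwidth. We count only rounds and gradient computations.

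**Notation:** We write $[n]=\{1,\dots,n\}$ and $\operatorname{dist}$ for the graph distance. Norms of vectors and tensors are Euclidean, and norms of linear maps are operator norms. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

## 2 Preliminary

**Problem Setting:** Let $G$ be a connected graph on $[n]$. We minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E\,F_i(x;\xi_i),\qquad x\in\mathbb R^d,$$
under the assumptions used by Takezawa & Stich (2025).

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** $\nabla F_i(x;\xi_i)$ is unbiased, and $\mathbb E\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.

**Assumption 4.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

Throughout, $L,\Delta,\sigma,\zeta,\varepsilon>0$, and $N=L\Delta/\varepsilon^2$.

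**Methods:** Computation proceeds in synchronous rounds. In each round, node $i$ may make one *call*, which returns $\nabla F_i(x;\xi_i)$ at a point of its choice with a fresh sample. It then sends arbitrary messages to its neighbors. The nodes know $G$ and the parameters, and they share unlimited randomness.

A *$(T,Q)$-method on $G$* consists of one such protocol for each dimension $d$, with two properties.

- Whatever answers it receives, it uses at most $T$ rounds and at most $Q$ calls in total.
- Its output satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ on every problem satisfying Assumptions 1–4.

A method with $k$ active nodes per round has $Q\le kT$. In our lower bounds, $\hat x$ may be computed at no cost from the final states of all nodes. In our algorithms, a single node holds $\hat x$.

**Teleportation:** The following result is our benchmark.

**Proposition 1** (Takezawa & Stich, 2025, Theorem 2). *Fix $L,\Delta,\sigma,\zeta$, and let $G$ be complete. With $k=O(T^{1/7})$ active nodes arranged in a ring, Teleportation attains $\mathbb E\|\nabla f(\hat x)\|^2=O((nT)^{-1/2}+T^{-4/7})$.*

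For large $n$, this gives $T=O(\varepsilon^{-7/2})$ and $Q=O(\varepsilon^{-4})$.

## 3 Main Results

We treat an arbitrary network in Sec. 3.1 and the best network of a given degree in Sec. 3.2. Both lower bounds follow from one theorem, stated in Sec. 3.3.

### 3.1 Learning with Few Active Nodes on an Arbitrary Network

Let $\rho_v(\beta)$ be the smallest radius of a ball around $v$ that contains at least $(1-\beta)n$ nodes. Define
$$\bar\rho_\alpha(G)=\min_v\int_\alpha^1\rho_v(\beta)\,d\beta .$$
This is the mean distance from the best center after the farthest $\alpha$-fraction of the distances is discarded.

**Theorem 1.** *Let $G$ be any connected graph, $N_-=\min\{L\Delta,\zeta^2\}/\varepsilon^2$, and $N_+=(L\Delta+\zeta^2)/\varepsilon^2\ge1$.*

***Lower bound:*** *If $2\le Q\le e^{cN_-}$, every $(T,Q)$-method on $G$ satisfies*
$$T\ge cN_-\left(1+\frac{\bar\rho_\alpha(G)}{\log Q\,\log N_-}\right),\qquad \alpha=\frac{C\log Q}{N_-}.$$

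***Upper bound:*** *If $n\ge C(N_++\sigma^2/\varepsilon^2)$, there is a $(T,Q)$-method on $G$ with*
$$T\le CN_+\big(1+\bar\rho_\alpha(G)\big),\qquad Q\le CN_+\Big(N_++\frac{\sigma^2}{\varepsilon^2}\Big),\qquad \alpha=\frac1{64N_+}.$$

For fixed $L,\Delta,\sigma,\zeta$ and a polynomial budget $Q$, the two bounds agree up to logarithms of $1/\varepsilon$ in the time and in the trimming level. Neither contains the spectral gap. The upper bound is attained by SGD with delays.

**Algorithm 1** (polling from a center)

1. Let $v$ attain $\bar\rho_\alpha$, and let $B$ be the ball of radius $\rho_v(2\alpha)$ around $v$.
2. Set $w=2\lceil\bar\rho_\alpha\rceil+1$, $\tau_i=\lceil2\operatorname{dist}(v,i)/w\rceil$, and $x_t=0$ for $t\le0$.
3. For $t=0,\dots,T_0-1$, sample a set $S_t$ of $b$ nodes from $B$ without replacement and set
$$x_{t+1}=x_t-\frac\eta b\sum_{i\in S_t}\nabla F_i(x_{t-\tau_i};\xi_i^{(t)}).$$
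4. Return a uniformly random point among $x_0,\dots,x_{T_0-1}$.

Theorem 1 identifies the networks to which the guarantee of Teleportation extends.

**Corollary 1.** *Fix $L,\Delta,\sigma,\zeta$ and a family $\mathcal G$ of connected graphs. The following are equivalent.*

*(a) There are $T(\varepsilon)$ and $Q(\varepsilon)=O(\varepsilon^{-4})$ such that, for all small $\varepsilon$, every $G\in\mathcal G$ has a $(T(\varepsilon),Q(\varepsilon))$-method.*

*(b) The same holds with $Q(\varepsilon)=\exp(o(\varepsilon^{-2}))$.*

*(c) For every $\beta>0$, there is a radius $\rho$ such that every $G\in\mathcal G$ has a ball of radius $\rho$ containing at least a $(1-\beta)$-fraction of its nodes.*

Under (c), one can imitate teleportation by routing along short paths. The corollary says that no other family admits the guarantee, however large $T(\varepsilon)$ is allowed to be.

### 3.2 The Trade-off between Rounds, Computation, and Degree

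Let $T^\star(n,D,Q)$ be the smallest $T$ for which some graph with $n$ nodes and maximum degree at most $D$ has a $(T,Q)$-method. Let $\kappa=2+N+\sigma/\varepsilon+\zeta/\varepsilon+\varepsilon/\zeta$.

**Theorem 2.** *Suppose that $D\ge C$, $n\ge\kappa^C$, and $\kappa^C\le Q\le e^{cN}$. Then*
$$cN\left(1+\frac{\log n}{\log D\,\log Q}\right)\le T^\star(n,D,Q)\le CN\left(1+\frac{\log(1+\sigma/\varepsilon)}{\log D}+\frac{\log n}{\log D\,\log Q}\right).$$

The bounds match up to an absolute constant when $\log n\ge\log Q\cdot\log(1+\sigma/\varepsilon)$. They also match for all admissible $n$ when $\sigma\le D\varepsilon$. In the latter case, the $O(N)$ running time of exact gradient descent is achievable if and only if
$$\log D\cdot\log Q=\Omega(\log n).$$
The theorem allows $\zeta\ll\varepsilon$, so even slight heterogeneity forces the dependence on $n$.

The upper bound uses a different algorithm. We split the nodes into $\nu$ groups that average out the noise, and we join the groups by a constant-degree expander with gossip matrix $W$. Group $g$ has the loss $\frac\nu n\sum_{i\in g}f_i$. Let $\Gamma^t_g$ denote its stochastic gradient at $X_g^t$.

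**Algorithm 2** (gradient tracking in a moving ball)

Start from $x=0$ and repeat the following epoch $\lceil200N/\ell\rceil$ times.

1. Sample a group $v$ uniformly and route $x$ to it.
2. Define $X^0_g=x$ for all $g$, $Y^0=W^\ell\Gamma^0$, and
$$X^{t+1}=W(X^t-\eta Y^t),\qquad Y^{t+1}=W(Y^t+\Gamma^{t+1}-\Gamma^t).$$
3. Compute only those entries on which $X_v^0,\dots,X_v^\ell$ depend, and set $x=X_v^\ell$.

Return $X_v^t$ for a uniformly random epoch and a uniformly random $t<\ell$.

An epoch involves $e^{O(\ell)}$ groups, so we can afford $\ell=\Theta(\log Q)$ steps per trip. With $\ell=\lceil200N+\log_2\kappa\rceil$ there is only one epoch and no trip. Thus $e^{O(N)}\kappa^{O(1)}$ calls remove the dependence on $n$, and the exponential threshold in Corollary 1 is sharp.

Nonconvexity is essential to these lower bounds.

**Proposition 2.** *Suppose that every $f_i$ is convex and $n\ge\kappa^C$. On a constant-degree expander, $O((1+N)\log\kappa)$ rounds and $\kappa^{O(1)}$ calls suffice.*

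### 3.3 Forcing the Model to Travel

Let $\beta\in(0,1]$ and $\theta\in(0,\frac12]$. A *$(\beta,\theta)$-rule* specifies, for every $s\ge1$,

- a set $\mathcal B_s\subseteq[n]$ with $|\mathcal B_s|\ge\beta n$, and
- for every $r\in[n]^{s-1}$, a set $\mathcal B(r)\subseteq\mathcal B_s$ with $|\mathcal B(r)|\ge(1-\theta)|\mathcal B_s|$.

A *route* is a sequence $(i_1,\dots,i_s)$ with $i_p\in\mathcal B(i_1,\dots,i_{p-1})$ for all $p$. The empty sequence $\emptyset$ is a route. In the main example, each node must be far from its predecessor.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix a $(\beta,\theta)$-rule with $(1-\beta+\theta)L\Delta\le\zeta^2$, and put*
$$h=\left\lceil\log_2\frac{4(Q+2)^4}{\theta}\right\rceil,\qquad m=\left\lfloor\frac{c_0\beta N}{h}\right\rfloor .$$
*If $m\ge1$ and $G$ has a $(T,Q)$-method, then $T\ge mh$, and some route $(i_1,\dots,i_m)$ satisfies*
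$$\sum_{s<m}\operatorname{dist}(i_s,i_{s+1})\le T.$$

The hard loss makes the model record where it has been. Each node reveals the next descent direction mixed with a private marker. A method can dilute the markers by averaging, but $Q$ calls cannot reduce them below $\theta/\mathrm{poly}(Q)$. The loss then takes tensor squares $h$ times, which makes the remaining markers detectable, and sorts the model into orthogonal components labeled by routes. The component labeled $r$ can be advanced only by nodes in $\mathcal B(r)$.

Two difficulties arise. The gradient of the detector could reveal how to remove the markers, and mixing components could create stationary points. We prevent the first with a tridiagonal detector and the second with the positive semidefinite cone. All proofs are in the appendices.

## 4 Related Work

**Lower Bounds on Networks:** Scaman et al. (2017) and Lu & De Sa (2021) force information to alternate between two fixed sets of nodes. This is the special case of a rule that ignores $r$. It cannot give Theorem 2, because on an expander any two sets of $\beta n$ nodes are within distance $O(\log(2/\beta))$. Tyurin & Richtárik (2024) obtain optimal or nearly optimal times on arbitrary networks for identical and for arbitrarily different losses, and Tyurin (2026) treats bandwidth constraints. Our setting differs in having bounded heterogeneity and a budget on total computation.

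**Token Algorithms:** Even (2023) proves upper bounds in terms of the mixing time under bounded heterogeneity. That work also proves hitting-time lower bounds, without this assumption, for linear-span methods that follow a given Markov chain. Yeh & Chen (2026) give a multi-token lower bound on the complete graph. Our methods need not follow a chain and may sample independent uniform nodes at will.

**Proof Techniques:** Chains, random rotations, and radial truncation are standard tools (Carmon et al., 2020; Arjevani et al., 2023), and our tridiagonal operator is that of Nesterov (2004). The idea that adaptive answers identify the sample behind them comes from adaptive data analysis (Hardt & Ullman, 2014). It also appears in work on reusing randomness (Hoza & Klivans, 2018) and on overfitting by gradient descent (Amir et al., 2021; Schliserman et al., 2025). Our operators $P_r$ resemble sequential measurements in quantum information. Lemma 6 uses an information recursion in the spirit of Simchowitz et al. (2018).

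**Algorithms:** Rates governed by an average delay, as for Algorithm 1, are known in asynchronous optimization (Cohen et al., 2021; Koloskova et al., 2022). Algorithm 2 applies the local simulation of Parnas & Ron (2007) to gradient tracking (Di Lorenzo & Scutari, 2016; Pu & Nedić, 2021). Proposition 2 uses the nonexpansiveness argument of Hardt et al. (2016).

## 5 Conclusion and Limitation

We characterized the networks on which a few active nodes can learn in a time independent of $n$, and we determined the cost of sparsity on the others. For nonconvex losses, a large spectral gap cannot replace short distances. Extra computation reduces the required travel only logarithmically.

**Limitation:** The hard instances have dimension at least doubly exponential in their chain length, so our results concern dimension-free guarantees. The lower bounds use $\sigma>0$, which may be arbitrarily small, and they assume one gradient per sample and no function values. Theorem 1 leaves logarithmic gaps and the ratio $N_+/N_-$. We do not show that the term $\log(1+\sigma/\varepsilon)/\log D$ in Theorem 2 is necessary.

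## A Proof of Theorem 3

### A.1 Useful Facts

**The cone.** For a Euclidean space $Z$, identify $Z\otimes Z$ with the square matrices on $Z$. Let $y^+$ be the projection of $y$ onto the cone of symmetric positive semidefinite (PSD) matrices, and let $y^-=y^+-y$. We use the following standard facts.

- The maps $y\mapsto y^\pm$ are 1-Lipschitz, and $\nabla\|y^\pm\|^2=\pm2y^\pm$.
- $\langle y^+,y^-\rangle=0$, and $\langle y^\pm,z\rangle\ge0$ for every PSD $z$.
- If $y\in Z'\otimes Z'$ for a subspace $Z'$, then $y^\pm\in Z'\otimes Z'$. Indeed, $y^+$ is the positive part of $(y+y^\top)/2$.

Fix a smooth nondecreasing $\psi$ with $\psi(u)=u/2$ on $[0,1]$ and $\psi(u)=1$ on $[3,\infty)$. Define
$$\varphi(y)=\sqrt{1+\|y^-\|^2}-1-\psi(\|y^+\|^2).$$
Then $\varphi(0)=0$, $\varphi\ge-1$, and
$$-\nabla\varphi(y)=\frac{y^-}{\sqrt{1+\|y^-\|^2}}+2\psi'(\|y^+\|^2)\,y^+. \tag{1}$$
This gradient is bounded and Lipschitz with absolute constants.

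**Truncation.** Fix a smooth, nondecreasing, 1-Lipschitz $\chi$ with $\chi(u)=u$ on $[0,2]$ and $\chi(u)=3$ on $[4,\infty)$. On any Euclidean space, let $S(y)=\chi(\|y\|)y/\|y\|$, with $S(0)=0$. The Jacobian $S'(y)$ is a linear combination of $I$ and $yy^\top$, has norm at most $1$, and is $C$-Lipschitz in $y$.

**Lemma 1.** *Let $\omega$ be uniform on the unit sphere of $\mathbb R^{d'}$, and let $\Pi$ be an orthogonal projection of rank $p$. Then $\mathbb E\exp(d'\|\Pi\omega\|^2/4)\le2^{p/2}$.*

*Proof.* Write a standard Gaussian vector as $g=\|g\|\omega$, with $\|g\|$ independent of $\omega$. Since $\mathbb E\|g\|^2=d'$, Jensen's inequality bounds the left side by $\mathbb E\exp(\|\Pi g\|^2/4)=2^{p/2}$. ∎

### A.2 Construction

Let $\bar Q=Q+2$ and $J=mh$. All routes below have at most $m$ entries, and $|r|$ denotes the number of entries of $r$.

**Markers.** Let $E$ have the orthonormal basis $\{e\}\cup\{u_{i,l}:i\in[n],\,l\in[\bar Q]\}$. Set
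$$v_{i,l}=\sqrt{1-\theta}\,e+\sqrt\theta\,u_{i,l},\qquad M_i=\frac14\sum_{l<\bar Q}(u_{i,l}-u_{i,l+1})(u_{i,l}-u_{i,l+1})^\top .$$
Then $M_i\succeq0$ and $\sum_iM_i\preceq I$. Also, $M_iv_{i',l}=0$ for $i'\ne i$, and
$$M_iv_{i,l}\in\operatorname{span}\{v_{i,1},\dots,v_{i,l+1}\}\qquad(l<\bar Q). \tag{2}$$

**Sorting by routes.** Let $X_0=\mathbb R$ and $P_\emptyset=1$. For $s=1,\dots,m$, define
$$V_s=\bigoplus_{\text{routes }r,\ |r|=s-1}X_{s-1}\otimes E,\qquad X_s=V_s^{\otimes2^h}.$$
For a route $r'=(r,i)$ with $s$ entries, let $M_{r'}$ act on $V_s$ as $I\otimes M_i$ on summand $r$ and as zero elsewhere. Put $O_s=I-\sum_{|r'|=s}M_{r'}$, so that $0\preceq O_s\preceq I$. On $X_s$, define
$$P_{r'}=\sum_{l=1}^{2^h}O_s^{\otimes(l-1)}\otimes M_{r'}\otimes I^{\otimes(2^h-l)} .$$
These operators are PSD, and their sum telescopes:
$$\sum_{|r'|=s}P_{r'}=I-O_s^{\otimes2^h}\preceq I. \tag{3}$$

**Levels.** Write $j\in[J]$ as $j=(s-1)h+p$ with $p\in[h]$, and let $H_j=V_s^{\otimes2^p}$. Let $H_0=\mathbb R$. Then $H_{sh}=X_s$ and $H_j=Z_j\otimes Z_j$, where $Z_j=V_s$ if $p=1$ and $Z_j=H_{j-1}$ otherwise.

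For each node $a$, define a linear map $A_{j,a}:H_{j-1}\to Z_j$. It is the identity if $p>1$. If $p=1$, it is
$$A_{j,a}y=\bigoplus_{|r|=s-1}(P_r^{1/2}y)\otimes w_{r,a},\qquad w_{r,a}=\sqrt{\frac n{|\mathcal B_s|}}\ \mathbf 1\{a\in\mathcal B(r)\}\,v_{a,1}.$$
By (3), in both cases
$$\|A_{j,a}\|^2\le\frac1\beta,\qquad \frac1n\sum_aA_{j,a}^\top A_{j,a}\preceq I. \tag{4}$$

**Losses.** On $\mathcal H=\bigoplus_{j=1}^JH_j$, with the convention $y_0=1$, let
$$\Phi_a(y)=\sum_{j=1}^J\Big[40\,\varphi(y_j)-\big\langle S(y_j),\,(A_{j,a}S(y_{j-1}))^{\otimes2}\big\rangle\Big],\qquad\Phi=\frac1n\sum_a\Phi_a .$$
We call the $j$-th inner product *link $j$*. Write $A=A_{j,a}$, $z=S(y_{j-1})$, and $Y=S(y_j)+S(y_j)^\top$. The gradients of link $j$ in $y_j$ and in $y_{j-1}$ are, respectively,
$$S'(y_j)(Az)^{\otimes2}\qquad\text{and}\qquad S'(y_{j-1})A^\top YAz, \tag{5}$$
where $\|z\|\le3$ and $\|Y\|\le6$.

**Known subspaces.** Let $\mathcal R$ be a nonempty set of routes closed under taking prefixes, and let $q\in[\bar Q]$. Set $X_0(\mathcal R,q)=\mathbb R$ and
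$$V_s(\mathcal R,q)=\bigoplus_{r\in\mathcal R,\ |r|=s-1}\big[P_r^{1/2}X_{s-1}(\mathcal R,q)\big]\otimes\operatorname{span}\{v_{i,l}:(r,i)\in\mathcal R,\ l\le q\},$$
$$X_s(\mathcal R,q)=V_s(\mathcal R,q)^{\otimes2^h},\qquad K(\mathcal R,q)=\bigoplus_{s=1}^m\bigoplus_{p=1}^hV_s(\mathcal R,q)^{\otimes2^p}\subseteq\mathcal H .$$
These subspaces increase with $\mathcal R$ and $q$. If $\mathcal R$ has no route with $m$ entries, then $y_J=0$ for all $y\in K(\mathcal R,q)$.

### A.3 Main Proof

**Lemma 2.** *Each $\Phi_a$ is $(C/\beta)$-smooth, and $\|\nabla\Phi_a(0)\|\le1/\beta$. The gradient of $\Phi$ is bounded, $\Phi(0)=0$, and $\Phi\ge-67J$. Moreover, for every $y$,*
$$\frac1n\sum_a\|\nabla\Phi_a(y)-\nabla\Phi(y)\|^2\le\frac{Cm(1-\beta+\theta)}\beta .$$

*Proof.* By (4) and (5), each link has a bounded and $(C/\beta)$-Lipschitz gradient. Each level occurs in at most two links, which gives smoothness. Only link $1$ contributes to $\nabla\Phi_a(0)$. The average of each link over $a$ is at most $27$ by (4), so $\Phi\ge-(40+27)J$.

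Only the $m$ links with $p=1$ depend on $a$. For such a link, let $\bar Ay=\bigoplus_r(P_r^{1/2}y)\otimes e$ and $\Lambda_a=A_{j,a}-\bar A$. For every $r$,
$$\frac1n\sum_a\|w_{r,a}-e\|^2\le2-2\sqrt\beta\,(1-\theta)^{3/2}\le2(1-\beta)+4\theta=:\delta .$$
Together with (3), this gives $\frac1n\sum_a\|\Lambda_au\|^2\le\delta\|u\|^2$ and $\frac1n\sum_a\|\Lambda_a^\top u'\|^2\le\delta\|u'\|^2$ for all fixed $u,u'$. In the notation of (5),
$$(Az)^{\otimes2}-(\bar Az)^{\otimes2}=\Lambda_az\otimes Az+\bar Az\otimes\Lambda_az,$$
$$A^\top YAz-\bar A^\top Y\bar Az=A^\top Y\Lambda_az+\Lambda_a^\top Y\bar Az .$$
Both expressions have mean square at most $C\delta/\beta$ over $a$. Since $h\ge2$, these $m$ links involve disjoint levels. Hence the vectors $\nabla\Phi_a(y)$ are within mean square distance $Cm\delta/\beta$ of a common vector. Their mean minimizes this distance, which proves the claim. ∎

The next lemma shows that a call at node $a$ can only append $a$ to routes that are already known.

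**Lemma 3.** *Let $q<\bar Q$, and let $\mathcal R^a$ consist of $\mathcal R$ and all routes $(r,a)$ with $r\in\mathcal R$. If $y\in K(\mathcal R,q)$, then $\nabla\Phi_a(y)\in K(\mathcal R^a,q+1)$. Moreover, if $t\ge1$ and $y_j=0$ for all $j\ge t$, then $\nabla\Phi_a(y)$ vanishes on all levels $j>t$.*

*Proof.* Let $r'$ be a route with $s\ge1$ entries. The operator $M_{r'}$ annihilates $V_s(\mathcal R,q)$ if $r'\notin\mathcal R$. Otherwise it maps this space into $V_s(\mathcal R,q+1)$, by (2). Hence $O_s$ also maps $V_s(\mathcal R,q)$ into $V_s(\mathcal R,q+1)$. Each term of $P_{r'}$ applies one of $O_s$, $M_{r'}$, $I$ to each tensor factor. Therefore
$$P_{r'}X_s(\mathcal R,q)\subseteq X_s(\mathcal R,q+1),\qquad P_{r'}^{1/2}X_s(\mathcal R,q)=\{0\}\ \text{ if }r'\notin\mathcal R,$$
where we used $\ker P_{r'}^{1/2}=\ker P_{r'}$. For $j=(s-1)h+1$, it follows that
$$A_{j,a}X_{s-1}(\mathcal R,q)\subseteq V_s(\mathcal R^a,q),$$
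$$A_{j,a}^\top V_s(\mathcal R,q)\subseteq\sum_rP_rX_{s-1}(\mathcal R,q)\subseteq X_{s-1}(\mathcal R,q+1).$$

Now consider (5). The vector $S(y_j)$ is a multiple of $y_j$, and $S'(y_j)$ preserves every subspace containing $y_j$. If $y_j\in Z'\otimes Z'$, then the range of $Y$ lies in $Z'$. These facts and the two inclusions show that the gradient of every link lies in $K(\mathcal R^a,q+1)$. The same holds for the terms (1), by the third property of the cone.

Finally, for $j>t$ we have $y_{j-1}=y_j=0$. Every contribution of (1) and (5) to level $j$ then vanishes. ∎

The next lemma shows that the markers cannot be removed.

**Lemma 4.** *Suppose that $q<\bar Q$ and that at most $\bar Q$ distinct nodes occur in $\mathcal R$. Let $j\in[J]$, and let $z$ belong to level $j-1$ of $K(\mathcal R,q)$, where level $0$ is $\mathbb R$. Then*
$$\Big\|\frac1n\sum_a(A_{j,a}z)^{\otimes2}\Big\|\ge\frac{\|z\|^2}{16}.$$

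*Proof.* The claim is immediate if $A_{j,a}=I$, so let $j=sh+1$ with $0\le s<m$. We first show that
$$\sum_{|r|=s}\|P_r^{1/2}z\|^2\ge\frac{\|z\|^2}2 . \tag{6}$$
This is clear for $s=0$, so let $s\ge1$.

Consider $u=\sum_{i,l}c_{i,l}v_{i,l}$, where $i$ ranges over at most $\bar Q$ nodes and $c_{i,l}=0$ for $l>q$. By Cauchy–Schwarz, $\|u\|^2\le\bar Q^2\sum c_{i,l}^2$. Since $c_{i,\bar Q}=0$, it also gives $\sum_lc_{i,l}^2\le\bar Q^2\sum_{l<\bar Q}(c_{i,l}-c_{i,l+1})^2$. Summing over the same nodes,
$$\sum_i\langle u,M_iu\rangle=\frac\theta4\sum_i\sum_{l<\bar Q}(c_{i,l}-c_{i,l+1})^2\ge\gamma\|u\|^2,\qquad\gamma=\frac\theta{4\bar Q^4}.$$

Apply this to the second factor of each summand of $V_s(\mathcal R,q)$. If $\Pi$ is the projection onto that space, we obtain $\|\Pi O_s\Pi\|\le1-\gamma$. Since $z=\Pi^{\otimes2^h}z$ and $2^h\ge1/\gamma$,
$$\langle z,O_s^{\otimes2^h}z\rangle\le(1-\gamma)^{2^h}\|z\|^2\le\frac{\|z\|^2}2 .$$
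By (3), this proves (6).

Let $\bar z=\bigoplus_r(P_r^{1/2}z)\otimes e$. Each $\mathcal B(r)$ contains at least a $(1-\theta)$-fraction of $\mathcal B_{s+1}$. By Jensen's inequality,
$$\frac1n\sum_a\langle A_{j,a}z,\bar z\rangle^2=\frac{1-\theta}{|\mathcal B_{s+1}|}\sum_{a\in\mathcal B_{s+1}}\Big(\sum_{r:\,a\in\mathcal B(r)}\|P_r^{1/2}z\|^2\Big)^2\ge(1-\theta)^3\|\bar z\|^4 .$$
The left side is the inner product of $\frac1n\sum_a(A_{j,a}z)^{\otimes2}$ with $\bar z^{\otimes2}$. The norm in question is therefore at least $\|\bar z\|^2/8$, and (6) completes the proof. ∎

**Lemma 5.** *Let $\mathcal R$ and $q$ be as in Lemma 4. If $y\in K(\mathcal R,q)$, $y_J=0$, and $\mu\in[0,1]$, then $\|\nabla\Phi(y)+\mu y\|\ge1/32$.*

*Proof.* Let $j\ge1$ be the first index with $\|y_j^+\|<1$. It exists because $y_J=0$. Then $z=S(y_{j-1})$ has norm in $[1,3]$. By Lemma 4 and (4), the PSD matrix $\Sigma=\frac1n\sum_a(A_{j,a}z)^{\otimes2}$ has Euclidean norm in $[1/16,9]$. By (1) and (5),
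$$-\nabla_{y_j}\Phi(y)-\mu y_j=g+S'(y_j)\Sigma+g',$$
where
$$g=(40-\mu)y_j^++\Big(\frac{40}{\sqrt{1+\|y_j^-\|^2}}+\mu\Big)y_j^-$$
and $g'$ comes from link $j+1$, with $g'=0$ if $j=J$. By (4) and (5), $\|g'\|\le6\|S(y_j)\|$. We have two cases.

- Suppose $\|y_j\|\le2$. Then $S'(y_j)=I$, and both coefficients in $g$ are at least $12$. Thus $\|g\|\ge12\|y_j\|\ge2\|g'\|$. Since $\langle g,\Sigma\rangle\ge0$, we have $\|g+\Sigma\|\ge\max\{\|g\|,\|\Sigma\|\}$. Hence $\|g+\Sigma+g'\|\ge\|g+\Sigma\|/2\ge1/32$.
- Suppose $\|y_j\|>2$. Then $\|y_j^-\|^2>3$, so $\|g\|\ge20\sqrt3>34$. The other two terms have total norm at most $9+18$. ∎

**Random embedding.** We now pass to arbitrary protocols. Let $R=1+\sup\|\nabla\Phi\|$ and $\pi(x)=R\,S(x/R)$. Let $d\ge2\dim\mathcal H$, and let $U:\mathcal H\to\mathbb R^d$ be a uniformly random linear isometry. Define
$$\Psi_a(x)=\Phi_a(U^\top\pi(x))+\tfrac12\max\{\|x\|-R,0\}^2,\qquad\Psi=\frac1n\sum_a\Psi_a .$$
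The Jacobian $\pi'$ has norm at most $1$ and is $(C/R)$-Lipschitz. Also, $\|\nabla\Phi_a\|\le CR/\beta$ on the ball of radius $3R$. Hence $\Phi_a$ and $\Psi_a$ are $L_0$-smooth with $L_0=C_1/\beta$, for an absolute constant $C_1$. The bounds on the gap and on the heterogeneity in Lemma 2 carry over to $\Psi$.

Set $\lambda=64\varepsilon L_0/L$ and
$$f_a(x)=64\varepsilon\lambda\,\Psi_a(x/\lambda),\qquad F_a(x;\xi)=f_a(x)+\langle\xi,x\rangle,\qquad\xi\sim\mathcal N(0,\sigma^2I/d).$$
Assumptions 2 and 3 hold. The gap is at most $C\varepsilon^2J/(\beta L)$, and the heterogeneity is at most $C\varepsilon^2m(1-\beta+\theta)/\beta$. Since $m\le J\le c_0\beta N$, Assumptions 1 and 4 hold for every $U$ once $c_0$ is small enough.

After rescaling, a call to node $a$ at $x$ returns $\nabla\Psi_a(x)$ plus noise $\mathcal N(0,\sigma_0^2I/d)$, where $\sigma_0=\sigma/(64\varepsilon)$. A $(T,Q)$-method must achieve
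$$\mathbb E\|\nabla\Psi(\hat x)\|^2\le64^{-2}. \tag{7}$$

**Causal order.** Order the calls by round and then by node, and append the output as a last event in round $T+1$. Let event $q\le Q+1$ have node $a_q$, round $t_q$, and point $x_q$. Write $q'\prec q$ if
$$t_q-t_{q'}\ge\max\{1,\operatorname{dist}(a_{q'},a_q)\},$$
and let every call precede the output. This relation is transitive. The point $x_q$ is determined by the method's randomness and by the answers to the calls $q'\prec q$.

Let $\mathcal R_q$ consist of $\emptyset$ and all routes $(a_{q_1},\dots,a_{q_s})$ with $q_1\prec\dots\prec q_s\prec q$. It is closed under prefixes. Define
$$K_q=\{y\in K(\mathcal R_q,q):y_j=0\text{ for all }j\ge t_q\}.$$
By Lemma 3,
$$q'\prec q\quad\Longrightarrow\quad K_{q'}\subseteq K_q\ \text{ and }\ \nabla\Phi_{a_{q'}}(K_{q'})\subseteq K_q. \tag{8}$$
Let $\Pi_q$ be the projection onto $K_q$, and let $\delta_q=\|(I-\Pi_q)U^\top\pi(x_q)\|$. Put $\delta_q=0$ if there are fewer than $q$ events.

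**Lemma 6.** *With all other parameters fixed, $\sum_{q\le Q+1}\mathbb E\,\delta_q^2\to0$ as $d\to\infty$, uniformly over protocols.*

*Proof.* Define an *ideal run* by replacing $\nabla\Phi_{a_q}(U^\top\pi(x_q))$ with $\nabla\Phi_{a_q}(\Pi_qU^\top\pi(x_q))$ in the answer to each call $q$. We first bound $\delta_q$ in the ideal run.

A *schedule* lists the nodes and rounds of the first $q$ events. There are at most $(nT+1)^q$ schedules, and each one determines $K_1,\dots,K_q$. Fix a schedule. Consider the modified run in which the listed calls receive their ideal answers and all other calls receive zero. Set $x_{q'}=0$ if a listed event $q'$ does not occur.

In the modified run, $x_q$ is a function of $U\Pi_q$, the noise, and the method's randomness. This follows by induction along $\prec$. Indeed, for $q'\prec q$, (8) shows that $x_{q'}$ and the ideal answer at $x_{q'}$ involve $U$ only through $U\Pi_q$.

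Given $U\Pi_q$, the restriction of $U$ to $K_q^\perp$ is a uniformly random isometry into a space of dimension at least $d/2$. Since $\|\pi(x_q)\|\le3R$, Lemma 1 gives
$$\mathbb E\exp\big(d\delta_q^2/(72R^2)\big)\le2^{\dim\mathcal H/2}$$
in the modified run. Up to event $q$, the ideal run coincides with the modified run for its own schedule. Summing over schedules, we obtain
$$\log\mathbb E_{\rm ideal}\exp\Big(\frac{d\delta_q^2}{72R^2}\Big)\le C_\star, \tag{9}$$
where $C_\star$ depends on $n,T,Q,\dim\mathcal H$ but not on $d$.

Let $\mathbb P_q$ and $\tilde{\mathbb P}_q$ be the joint laws of $U$, the method's randomness, and the answers before event $q$, in the real and ideal runs. The variable $\delta_q$ is the same function of these data in both runs. Given the same past, the real and ideal answers to call $q'$ are Gaussian with covariance $\sigma_0^2I/d$, and their means differ by at most $L_0\delta_{q'}$. The chain rule gives
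$$\mathrm{KL}(\mathbb P_q\,\|\,\tilde{\mathbb P}_q)\le\frac{dL_0^2}{2\sigma_0^2}\sum_{q'<q}\mathbb E\,\delta_{q'}^2 .$$
We now apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}g\le\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})+\log\mathbb E_{\tilde{\mathbb P}}e^g$ together with (9):
$$\mathbb E\,\delta_q^2\le72R^2\Big(\frac{C_\star}d+\frac{L_0^2}{2\sigma_0^2}\sum_{q'<q}\mathbb E\,\delta_{q'}^2\Big).$$
The claim follows by induction on $q$. ∎

**Proof of Theorem 3.** Suppose that the conclusion fails, and let $q$ be the output event. If $T<J$, then level $J$ of $K_q$ is zero by definition. Otherwise, every route with $m$ entries has total distance greater than $T$. No such route lies in $\mathcal R_q$, so level $J$ of $K_q$ is again zero.

If $\|\hat x\|\ge2R$, then $\|\nabla\Psi(\hat x)\|\ge R-\sup\|\nabla\Phi\|=1$. If $\|\hat x\|<2R$, then $\pi$ is the identity near $\hat x$. With $y=U^\top\hat x$, we then have $U^\top\nabla\Psi(\hat x)=\nabla\Phi(y)+\mu y$ for some $\mu\in[0,1]$. Applying Lemma 5 to $\Pi_qy$, we get in both cases
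$$\|\nabla\Psi(\hat x)\|\ge\frac1{32}-(L_0+1)\delta_q .$$
By Lemma 6, this contradicts (7), averaged over $U$, when $d$ is large. ∎

## B Proof of Theorem 1 and Corollary 1

### B.1 Lower Bound

A method remains valid when $\Delta$ is decreased. We replace $\Delta$ by $\min\{\Delta,\zeta^2/(2L)\}$, after which $N\ge N_-/2$. Theorem 3 then applies with $\theta=1/2$ and every $\beta$. We have $h=O(\log Q)$. By the choice of $\alpha$, we have $m-1\ge c\beta N_-/\log Q$ for all $\beta\in[\alpha,1]$.

Let $v$ minimize $\rho_v(1/2)$, and call the minimum $\rho_0$. First take $\mathcal B_s=\mathcal B(\emptyset)=[n]$, and let $\mathcal B(r)$ be the set of nodes at distance at least $\rho_0$ from the last entry of $r$. By minimality of $\rho_0$, this is a $(1,\frac12)$-rule. Theorem 3 gives
$$T\ge cN_-,\qquad T\ge\frac{cN_-\rho_0}{\log Q}.$$

Next, suppose that $\beta\ge\alpha$ and $\rho_v(\beta)>2\rho_0$, so that $\beta<1/2$. Let $\mathcal B_s$ alternate between
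$$\{i:\operatorname{dist}(v,i)\le\rho_0\}\qquad\text{and}\qquad\{i:\operatorname{dist}(v,i)\ge\rho_v(\beta)\},$$
and let $\mathcal B(r)=\mathcal B_s$. Both sets have at least $\beta n$ nodes, and their distance is at least $\rho_v(\beta)/2$. Theorem 3 gives $T\ge c\beta N_-\rho_v(\beta)/\log Q$.

Combining the two rules,
$$\rho_v(\beta)\le\frac{CT\log Q}{\beta N_-}\qquad\text{for all }\beta\in[\alpha,1].$$
We integrate over $\beta$ and use $\log(1/\alpha)\le\log N_-$ to obtain the lower bound. ∎

### B.2 Upper Bound

Here and in Appendix C, we set $\eta=1/(20L)$. By smoothness, for all $x$ and $g$,
$$f(x-\eta g)\le f(x)-\frac\eta2\|\nabla f(x)\|^2+\frac\eta2\|g-\nabla f(x)\|^2-\frac\eta4\|g\|^2. \tag{10}$$

Run Algorithm 1 with $T_0=\lceil80N\rceil$ and $b=\lceil65N_++4\sigma^2/\varepsilon^2\rceil$. We have $|B|\ge(1-2\alpha)n\ge n/2\ge b$. Since $\rho_v$ is nonincreasing,
$$\rho_v(2\alpha)\le\frac{\bar\rho_\alpha}\alpha,\qquad\frac1n\sum_{i\in B}\operatorname{dist}(v,i)\le2\alpha\rho_v(2\alpha)+\int_{2\alpha}^1\rho_v(\beta)\,d\beta\le2\bar\rho_\alpha .$$
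Write $\operatorname{avg}$ for the average over $i\in B$. Then $\operatorname{avg}\tau_i\le5$ and $\tau_{\max}:=\max_{i\in B}\tau_i\le1+1/\alpha\le b$.

**Cost.** The sets $S_t$ are sampled in advance. Each step lasts $w$ rounds, and the clock starts at step $-\tau_{\max}$. At the start of step $t$, the center sends $x_t$ to each node $i$ with $i\in S_{t+\tau_i}$. The answer returns by the end of step $t+\tau_i$. The calls of one node for different steps fall in different rounds. Thus $T\le(T_0+\tau_{\max})w$ and $Q=T_0b$, as claimed.

**Accuracy.** Let $g_t$ be the sampled average in step $t$, and let $d_{t,i}=\|x_t-x_{t-\tau_i}\|$. The vectors $\nabla f_i(x)-\nabla f(x)$ sum to zero. Cauchy–Schwarz over the nodes outside $B$ therefore gives $\|\operatorname{avg}\nabla f_i(x)-\nabla f(x)\|^2\le8\alpha\zeta^2$.

The set $S_t$ and the samples of step $t$ are independent of $x_0,\dots,x_t$. Splitting the error into bias and variance,
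$$\mathbb E\|g_t-\nabla f(x_t)\|^2\le16\alpha\zeta^2+2L^2\,\mathbb E(\operatorname{avg}d_{t,i})^2+\frac{\sigma^2+4\zeta^2+2L^2\,\mathbb E\operatorname{avg}d_{t,i}^2}b .$$
Let $\mathcal S=\eta^2\sum_{t<T_0}\mathbb E\|g_t\|^2$. Minkowski's inequality gives $\sum_t\mathbb E\,d_{t,i}^2\le\tau_i^2\mathcal S$ and $\sum_t\mathbb E(\operatorname{avg}d_{t,i})^2\le25\mathcal S$. Since $\operatorname{avg}\tau_i^2\le5b$,
$$\sum_{t<T_0}\mathbb E\|g_t-\nabla f(x_t)\|^2\le\frac{T_0\varepsilon^2}2+60L^2\mathcal S .$$
We sum (10) over $t$. The terms in $\mathcal S$ are absorbed because $30\eta L^2\le1/(4\eta)$. This leaves
$$\frac1{T_0}\sum_{t<T_0}\mathbb E\|\nabla f(x_t)\|^2\le\frac{40L\Delta}{T_0}+\frac{\varepsilon^2}2\le\varepsilon^2 .$$
∎

### B.3 Proof of Corollary 1

Clearly (a) implies (b). Under (b), the trimming level $\alpha$ in the lower bound of Theorem 1 tends to zero with $\varepsilon$, and $\bar\rho_\alpha$ is bounded on $\mathcal G$ for each small $\varepsilon$. Since $\min_v\rho_v(2\alpha)\le\bar\rho_\alpha/\alpha$, (c) follows.

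Under (c), $\bar\rho_\alpha\le\min_v\rho_v(\alpha)$ is bounded on $\mathcal G$ for every $\alpha>0$. Algorithm 1 then gives (a) for graphs with $n\ge2b$. On smaller graphs, run minibatch SGD with $\lceil b/n\rceil$ calls per node and step. Each of its $O(1+N)$ steps takes $O(b)$ rounds and at most $3b$ calls. ∎

## C Proof of Theorem 2

### C.1 Lower Bound

Take $\beta=1$ and $\theta=\min\{\frac12,\zeta^2/(L\Delta)\}\ge\kappa^{-3}$. Let $\rho_0=\lfloor\log_D(\theta n)\rfloor$. In a graph of maximum degree at most $D$, at most $D^{\rho_0}\le\theta n$ nodes are at distance less than $\rho_0$ from a given node. Requiring consecutive entries to be at distance at least $\rho_0$ therefore defines a $(1,\theta)$-rule.

The conditions on $Q$ give $h=O(\log Q)$ and $m\ge2$. By Theorem 3, $T\ge cN$ and $T\ge cN\rho_0/\log Q$. Since $\theta n\ge\sqrt n$, we have $\rho_0+1\ge\frac12\log_Dn$, and the bound follows. ∎

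### C.2 Upper Bound

**The network.** Let $b=\lceil40\sigma^2/\varepsilon^2\rceil$. Split the nodes into $\nu=\lfloor n/b\rfloor$ groups with sizes in $[b,2b]$, and choose a root in each group. Let $G$ be the union of

- a balanced $\lfloor D/4\rfloor$-ary tree on each group,
- a balanced $\lfloor D/4\rfloor$-ary tree on all nodes, and
- a constant-degree expander on the roots.

Graphs with constant degree and constant spectral gap exist for all sufficiently large sizes (Alon, 2021). For smaller $\nu$ we use the complete graph on the roots. Thus $G$ has degree at most $D$ when $D\ge C$, and its diameter is $O(1+\log_Dn)$. Let $W$ be a constant power of the lazy random walk on the expander, chosen so that $\|W-\mathbf 1\mathbf 1^\top/\nu\|\le1/4$.

The group losses average to $f$ and are $2L$-smooth. Their stochastic gradients have variance at most $s^2:=2\sigma^2/b\le\varepsilon^2/20$. By Cauchy–Schwarz, their exact gradients at a common point $x$ have mean square at most $2\zeta^2+2\|\nabla f(x)\|^2$.

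**Lemma 7.** *Suppose that $\ell\ge1$ and $16^{-\ell}\zeta^2\le\varepsilon^2/4$. An epoch of Algorithm 2 started at $x$ satisfies*
$$\mathbb Ef(X_v^\ell)\le\mathbb Ef(x)-\frac\eta5\sum_{t<\ell}\mathbb E\|\nabla f(X_v^t)\|^2+\frac{\eta\ell\varepsilon^2}{10}.$$

*Proof.* We analyze the recursion on all groups, which is independent of $v$. Write $|X|^2=\frac1\nu\sum_g\mathbb E\|X_g\|^2$. Let $\bar x^t$ and $\bar y^t$ be the averages of $X^t$ and $Y^t$. Then $\bar y^t$ is also the average of $\Gamma^t$, and $\bar x^{t+1}=\bar x^t-\eta\bar y^t$. Put
$$a_t=|X^t-\bar x^t|^2,\qquad b_t=|Y^t-\bar y^t|^2,\qquad u_t=\mathbb E\|\bar y^t\|^2,\qquad\Xi_t=a_t+\eta^2b_t .$$
The contraction of $W$ and smoothness give
$$a_{t+1}\le\frac{\Xi_t}8,\qquad|X^{t+1}-X^t|^2\le2a_{t+1}+2a_t+\eta^2u_t\le3\Xi_t+\eta^2u_t,$$
$$b_{t+1}\le\frac18\Big(b_t+12L^2|X^{t+1}-X^t|^2+6s^2\Big).$$
Since $\eta L=1/20$, it follows that
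$$\Xi_{t+1}\le\frac{\Xi_t}2+\frac{\eta^2u_t}{100}+\eta^2s^2 .$$

We also have $\mathbb E\|\bar y^t-\nabla f(\bar x^t)\|^2\le4L^2a_t+s^2$. By (10), the potential $\mathcal L_t=\mathbb Ef(\bar x^t)+L\Xi_t$ satisfies
$$\mathcal L_{t+1}-\mathcal L_t\le-\frac\eta2\mathbb E\|\nabla f(\bar x^t)\|^2-\frac{2L}5\Xi_t+\eta s^2\le-\frac\eta4\mathbb E\|\nabla f(X_v^t)\|^2+\eta s^2 .$$
The last step uses $\mathbb E\|\nabla f(X_v^t)\|^2\le2\mathbb E\|\nabla f(\bar x^t)\|^2+2L^2a_t$.

Since $v$ is uniform, smoothness gives $\mathbb Ef(X_v^\ell)\le\mathbb Ef(\bar x^\ell)+La_\ell/2\le\mathcal L_\ell$. Initially, $a_0=0$ and $b_0\le16^{-\ell}(2\zeta^2+2\mathbb E\|\nabla f(x)\|^2+s^2)$. Hence
$$\mathcal L_0\le\mathbb Ef(x)+\frac\eta{20}\big(\varepsilon^2+\mathbb E\|\nabla f(x)\|^2\big).$$
Summing over $t<\ell$ and using $X_v^0=x$ proves the lemma. ∎

Summing Lemma 7 over the $\lceil200N/\ell\rceil$ epochs, the output satisfies
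$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{5\Delta}{200N\eta}+\frac{\varepsilon^2}2=\varepsilon^2 .$$

**Cost.** The points $X_v^0,\dots,X_v^\ell$ depend only on groups within $3\ell$ applications of $W$ from $v$. There are at most $C_2^\ell$ such groups, for an absolute constant $C_2\ge2$. Take
$$\ell=\Big\lfloor\frac{\log Q}{2\log C_2}\Big\rfloor .$$
Because $\kappa^C\le Q\le e^{cN}$, the conditions of Lemma 7 hold and $\ell\le N$. The total number of calls is at most $CNb\sqrt Q\le Q$.

An epoch needs $O(1+\log_Dn)$ rounds to route $x$ to $v$. It needs $O(\ell(1+\log_Db))$ further rounds to spread $x$ and run the recursion. Multiplying by the $O(N/\ell)$ epochs gives the upper bound. ∎

## D Proof of Proposition 2

Let $W$ be the matrix of Appendix C for an expander on all $n$ nodes. Sample $v$ once, and put $f^v=\sum_i(W^\ell)_{vi}f_i$. Node $v$ runs $T_0=\lceil8N\rceil$ steps of SGD on $f^v$ with step size $1/L$. Each step takes $O(\ell)$ rounds and $e^{O(\ell)}$ calls. Let $x_t$ be the iterates, and let $z_t$ be the iterates of exact gradient descent on $f$ with the same start and step size.

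Since $f^v$ is convex and $L$-smooth, the map $x\mapsto x-\nabla f^v(x)/L$ is nonexpansive. Since $z_t$ does not depend on $v$, we have $\mathbb E\|\nabla f^v(z_t)-\nabla f(z_t)\|^2\le16^{-\ell}\zeta^2$. The noise in one step has mean square at most $\sigma^2\operatorname{tr}(W^{2\ell})/n\le\sigma^2(1/n+16^{-\ell})$. Therefore, for $t\le T_0$,
$$L\big(\mathbb E\|x_t-z_t\|^2\big)^{1/2}\le T_0\big(4^{-\ell}(\zeta+\sigma)+\sigma n^{-1/2}\big).$$
This is at most $\varepsilon/2$ for $\ell=\lceil C\log\kappa\rceil$ and $n\ge\kappa^C$. Gradient descent satisfies $\frac1{T_0}\sum_{t<T_0}\|\nabla f(z_t)\|^2\le2L\Delta/T_0\le\varepsilon^2/4$. By Minkowski's inequality, a uniformly random iterate $x_t$ with $t<T_0$ has $\mathbb E\|\nabla f(x_t)\|^2\le\varepsilon^2$. ∎
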